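\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\den}{\operatorname{den}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of Lemma \ref{#1}.}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{Computing exact determinants and signs of solutions\\ for matrices with small separators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Gaussian elimination is cheap for banded matrices and planar meshes, but in
floating point it may get signs wrong, and in exact arithmetic its numbers grow.
Given an $n\times n$ matrix of $b$-bit integers and a tree decomposition with
bags of size at most $\tau$, we compute the determinant and the rank
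deterministically in $\tO(n\tau^{\omega-1}b)$ bit operations, where $\omega$ is
an exponent for matrix multiplication. As a consequence, the spanning trees and
the perfect matchings of a planar graph can be counted exactly in $O(n^{1.69})$
bit operations. The earlier bounds known to us exceed $n^2$. For a nonsingular
system with entries in a fixed floating point format, we also find the exact
signs and the correct roundings of all components of the solution. This takes
almost linear time for bounded $\tau$, and $O(n^{1.88})$ bit operations for
planar graphs of bounded degree, although the exact solution may have
$\Theta(n^2)$ bits. None of these bounds depends on the condition number.
\end{abstract}

\section{Introduction}

The vertices of a mesh are often defined implicitly, by a linear system which
ties each vertex to its neighbors. To decide on which side of a line such a
vertex lies we need the sign of a determinant as large as the mesh. The same
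happens when we check a basic solution of a sparse linear program for
feasibility.

In algebraic terms, we have a sparse $n\times n$ matrix $A$ and a vector $c$,
and we want the signs of $\det A$ and of the components of $A^{-1}c$. We assume
that the entries are integers with at most $b$ bits. After scaling by a power of
two, this covers the finite numbers of any fixed binary floating point format,
subnormals included, with a constant $b$.

Mascarenhas \cite{Mas} treats a determinant as a sum of products. He tries a
quick floating point evaluation and keeps an exact one in reserve. Such schemes
work well in small dimensions \cite{Clarkson,Shewchuk}. We ask how much dearer
than the quick evaluation the exact one has to be when $n$ is large.

The \emph{graph} of $A$ joins $i\ne j$ when $a_{ij}\neq0$ or $a_{ji}\neq0$. A
\emph{tree decomposition} assigns a bag of vertices to each node of a tree, so
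that every edge lies in a bag and the bags containing any given vertex form a
nonempty subtree. We fix $\omega\in(2,3]$ such that matrices of order $k$ with
$\ell$-bit integer entries can be multiplied in $\tO(k^\omega\ell)$ bit
operations. We may take $\omega=2.372$ \cite{VXXZ}. The tilde hides powers of
logarithms. Our algorithms are deterministic and run on a random access machine
with logarithmic cost.

\begin{theo}\label{thm_det}
Given $A$ and a tree decomposition of its graph with $O(n)$ bags of size at most
$\tau\le n$, we can compute $\det A$ and the rank of $A$ in
$\tO(n\tau^{\omega-1}b)$ bit operations.
\end{theo}

Block elimination on a band of width $\tau$ performs $O(n\tau^{\omega-1})$
arithmetic operations. For such matrices, in a fixed format, the exact
determinant therefore costs only logarithmic factors more than the rounded one.

\begin{coro}\label{cor_planar}
If the graph of $A$ is planar then $\det A$ can be computed in
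$\tO(n^{(\omega+1)/2}b)$ bit operations. The spanning trees and the perfect
matchings of a planar graph with $n$ vertices can be counted in
$\tO(n^{(\omega+1)/2})$ bit operations.
\end{coro}

The system $x_1=1$, $x_{i+1}=3x_i$ shows that merely writing an exact solution
may take $\Theta(n^2)$ bits. Its signs are cheaper.

\begin{theo}\label{thm_signs}
If $A$ is nonsingular then the signs, in $\{-1,0,1\}$, of all components of
$A^{-1}c$ can be computed
\begin{itemize}
\item[(a)] in $\tau^{O(1)}(nb)^{1+\varepsilon}$ bit operations, for any fixed
$\varepsilon>0$, given a decomposition as in Theorem \ref{thm_det};
\item[(b)] in $\tO(n^{(\omega+7)/5}b)$ bit operations, if the graph of $A$ is
planar and has bounded degree.
\end{itemize}
\end{theo}

Since $A^{-1}c-\mu=A^{-1}(c-A\mu)$, one call compares each component with its own
threshold $\mu_i$. By bisection on all components at once, a constant number of
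calls gives the correctly rounded solution in a fixed format.

For dense matrices, Storjohann \cite{St05} computes the determinant by a Las
Vegas algorithm with the cost of Theorem \ref{thm_det} for $\tau=n$, and linear
systems can be solved deterministically at that cost \cite{BLS19}. See
\cite{Reuter} for a recent account of deterministic determinants. The work on
sparse elimination \cite{Fomin,LRT,Solomonik,Yuster} mostly counts field
operations. Carrying it out exactly on a balanced dissection costs
$\tO(n\tau^\omega b)$ bit operations, or $\tO(n^{1+\omega/2}b)$ for planar
graphs. We save a factor $\tau$ in the first bound and $\sqrt n$ in the second.
We know of no earlier subquadratic bound, even a randomized one, for Corollary
\ref{cor_planar} or for Theorem \ref{thm_signs}.

The saving comes from a data structure. The Schur complement on a separator of
size $m$ has $m^2$ entries, each with up to $K=\tO(nb)$ bits. We hold it exactly
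in $\tO(mK)$ bits, and we add, multiply and eliminate without expanding it.
Several ingredients are borrowed. Describing an inverse modulo 1 by outer
products is the idea of Storjohann's outer product adjoint formula \cite{St15}
and of Smith massagers \cite{BLS22}. Trading dimension for precision is central
in \cite{St05}. The block inversion is Strassen's \cite{Strassen}. Splitting rows
and then dissecting a Gram matrix follows Yuster \cite{Yuster}, and Theorem
\ref{thm_signs}(a) uses the rounding of Frank and Tardos \cite{FT}.

The results are asymptotic, and we have not implemented them. The number $b$
includes the exponent range of the format, so Demmel's problem of determinants
with exponents written in binary \cite{Demmel} is left open.

Section \ref{sec_short} presents the data structure. Section \ref{sec_one} uses
it to prove Theorem \ref{thm_det} and its corollary, and Section \ref{sec_all}
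proves Theorem \ref{thm_signs}. The lemmas are proved in Section
\ref{sec_proofs}.

\section{Short matrices}\label{sec_short}

Logarithms are binary and $\|\cdot\|$ is the spectral norm. Approximations and
congruences of matrices are entrywise. In this section $m$ bounds all dimensions
and $K\ge m\log(2m)$. A computation is \emph{fast} if it takes
\[
\tO(m^{\omega-1}K)
\]
bit operations. The meaning of this word does not change when $m$ and $K$ are
multiplied by fixed powers of $\log K$, and we use this freedom without comment.

For a rational matrix $M$, let $\den M$ be the least common denominator of its
minors of all orders, including the empty minor $1$. Its \emph{height} is
\[
h(M):=\log\big(\den M\cdot\max|\text{minor of }M|\big).
\]
Thus $\log\den M\le h(M)$, nonzero minors are at least $2^{-h(M)}$ in absolute
value, and
\begin{equation}\label{eq_h}
h(M)\le\log\den M+\operatorname{rank}(M)\log\max(1,\|M\|).
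\end{equation}
The following facts are classical.

\begin{lemma}\label{lem_height}
Modulo 1, the columns of $M$ generate a group of order $\den M$ which needs at
most $\operatorname{rank}M$ generators. Both $\den(M+M')$ and $\den(MM')$ divide
$\den M\den M'$. Submatrices, Schur complements and the inverse of $M$ have
height at most $h(M)$.
\end{lemma}

A \emph{list} for $M$ consists of integers $d_i\ge2$, and of integer columns
$v_i$ and rows $u_i$ with entries in $[0,d_i)$, such that
\[
M\equiv\sum_i v_iu_i/d_i \pmod 1 .
\]
Its \emph{weight} is $\sum\log d_i$. It is \emph{sorted} if $d_{i+1}$ divides
$d_i$ for all $i$. It is \emph{minimal} if it is sorted, has weight $\log\den M$,
and has at most $\operatorname{rank}M$ triples. A \emph{short form} of $M$ is a
minimal list together with a matrix over $\frac14\Z$ within $1/4$ of $M$. It
determines $M$ exactly.

\begin{lemma}\label{lem_reduce}
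A list with at most $m$ triples and weight at most $K$ can be made minimal fast.
\end{lemma}

\begin{lemma}\label{lem_prod}
Let $M$ be $m_1\times k$ and $M'$ be $k\times m_2$. Suppose that both are given in
short form, with $\den$ at most $2^K$ and norm at most $2^{K/k}$. We can compute
fast:
\begin{itemize}
\item[(a)] $M$ within $2^{-K/k}$;
\item[(b)] $MY$ within $2^{-K/j}$, for an integer matrix $Y$ with $j\le k$ columns
and entries bounded by $2^{K/j}$;
\item[(c)] a minimal list for $MM'$, and a short form if $\min(m_1,m_2)\le2k$.
\end{itemize}
\end{lemma}

For sums, submatrices and block matrices we concatenate, restrict or pad the
lists, and apply Lemmas \ref{lem_reduce} and \ref{lem_prod}(a). A matrix over
$2^{-\beta}\Z$ has an obvious list, with one triple of modulus $2^\beta$ for each
column. These operations suffice to invert a well conditioned matrix.

\begin{lemma}\label{lem_inv}
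Let $H$ be positive definite of order $m$ and given in short form. If $h(H)\le K$
and $\|H\|,\|H^{-1}\|\le2^{K/m}$ then a short form of $H^{-1}$ can be computed
fast.
\end{lemma}

In general $\|H^{-1}\|$ may be as large as $2^K$, and then even an approximation
of $H^{-1}$ is too long. However, half of $H$ is always well conditioned, and we
can find such a half.

\begin{lemma}\label{lem_select}
Let $H$ be positive definite of order $m$ and given in short form, with
$h(H)\le K$ and $\|H\|\le2^{K/m}$. We can find fast a set $P$ of at least $m/2$
indices with $\log\|H_{PP}^{-1}\|\le O(K\log(2m)/m)$.
\end{lemma}

After $P$ is eliminated the order has halved, so we can afford numbers twice as
long. This leads to the main lemma. In symmetric elimination on a positive
semidefinite $F$, a zero pivot comes with a zero row and column, which we delete.
We write $F/J$ for the matrix left on the complement $\bar J$ after the indices
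in $J$ are eliminated. It is the matrix of the quadratic form obtained from $F$
by minimizing over the variables in $J$. It is a submatrix of an ordinary Schur
complement, so $h(F/J)\le h(F)$, and also $\|F/J\|\le\|F\|$.

\begin{lemma}\label{lem_front}
Let $F$ be positive semidefinite of order $m$ and given in short form, with
$h(F)\le K$ and $\|F\|\le2^{K/m}$. For any set $J$ of indices we can compute fast:
\begin{itemize}
\item[(a)] the exact pivots of $F_{JJ}$ and a short form of $F/J$;
\item[(b)] the vector $z=-F_{JJ}^{-1}F_{J\bar J}\,y$, provided that $F_{JJ}$ is
nonsingular and that $y$ and $z$ are vectors of $K$-bit integers.
\end{itemize}
\end{lemma}

\section{One sign}\label{sec_one}

A \emph{dissection} of a system $Bx=c$ is a binary tree of sets of rows, called
\emph{clusters}. The root contains all rows, and each inner cluster is the
disjoint union of its two children. A nonzero column of $B$ is \emph{interior} to
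a cluster $T$ if it vanishes outside $T$, and $I_T$ is the set of these columns.
The \emph{boundary} $\partial T$ consists of the other columns with a nonzero
entry in $T$, together with the extra column $-c$. For an inner cluster with
children $T'$ and $T''$, the \emph{front} is $\partial T'\cup\partial T''$. For a
leaf it is $I_T\cup\partial T$. In both cases the front is the disjoint union of
$\partial T$ and a set $J_T\subseteq I_T$.

\begin{lemma}\label{lem_dissect}
(a) Under the hypotheses of Theorem \ref{thm_det}, in $\tO(n\tau b)$ bit
operations we can construct a square system of order $n'=O(n)$, with $b$-bit
entries, whose matrix $B$ satisfies
\[
\det B=(-1)^{n'-n}\det A,\qquad
\operatorname{rank}B=\operatorname{rank}A+n'-n,
\]
and whose solutions extend those of $Ax=c$. It comes with a dissection of depth
$O(\log n)$ with $O(n/\tau)$ clusters, leaves of $O(\tau)$ rows, and fronts of
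size $\tO(\tau)$.

(b) If the graph of $A$ is planar and has bounded degree, then in $\tO(n)$ bit
operations we can dissect $Ax=c$ down to single rows, so that the sizes of
siblings differ by at most one and the front of $T$ has size $O(\sqrt{|T|})$.
\end{lemma}

We now prove Theorem \ref{thm_det}, using part (a) with $c=0$. Let $B_T$ be the
submatrix of $[B,-c]$ with rows $T$ and columns $I_T\cup\partial T$, and put
\[
G_T:=B_T^{\mathsf T}B_T,\qquad S_T:=G_T/I_T .
\]
We visit the clusters from the leaves to the root and do the following.
\begin{enumerate}
\item Form, in short form, a matrix $F_T$ indexed by the front. At a leaf
$F_T=G_T$. Otherwise $F_T=S_{T'}+S_{T''}$, the summands being padded with zeros.
\item Apply Lemma \ref{lem_front}(a) to $F_T$ and $J_T$. Record the pivots and set
$S_T=F_T/J_T$.
\end{enumerate}
This is correct because columns interior to one child vanish on the other, so
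that $F_T=G_T/(I_{T'}\cup I_{T''})$.

Let $m_T$ be the size of the front. The matrix $G_T$ is integer, has rank at most
$|T|$, and has norm $2^{O(b+\log n)}$. By Equation \eqref{eq_h}, the matrices
$F_T$ and $S_T$ satisfy the hypotheses of Lemma \ref{lem_front} with
\[
K_T=O\big((|T|+m_T)(b+\log n)\big).
\]
We have $m_T=\tO(\tau)$ and $\sum_TK_T=\tO(nb)$, so the total cost is
$\tO(n\tau^{\omega-1}b)$. The number of nonzero pivots is the rank of $B$. If it
equals $n'$ then the product of the pivots is $(\det B)^2$, and a product tree and
a square root give $D=|\det B|$.

It remains to find the sign when $D\neq0$. The least odd prime $q$ not dividing
$D$ is $O(\log(2D))$, and a remainder tree finds it in $\tO(nb)$ bit operations.
Since $D\not\equiv-D\pmod q$, it suffices to compute $\det B$ modulo $q$. We go
up the dissection again, now with row operations modulo $q$. A cluster takes the
rows which its children did not use as pivot rows, or its own rows if it is a
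leaf. These rows are independent and vanish outside the front, so there are at
most $m_T$ of them. The columns $J_T$ are independent on them, because the columns
$I_T$ are independent and vanish outside $T$. We eliminate $J_T$ by a triangular
factorization with row exchanges, in $\tO(m_T^\omega)$ bit operations \cite{IMH}.
The pivots and the signs of the row and column permutations give $\det B$ modulo
$q$. This proves Theorem \ref{thm_det}.

For Corollary \ref{cor_planar}, recall that a planar graph with $n$ vertices has
a set of $O(\sqrt n)$ vertices, computable in linear time, whose removal leaves
two nonadjacent parts with at most $2n/3$ vertices each \cite{LT}. Applying this
recursively gives a decomposition with $\tau=O(\sqrt n)$. The number of spanning
trees is a cofactor of the Laplacian. The square of the number of perfect
matchings is the determinant of the skew adjacency matrix of a Pfaffian
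orientation, which can be read from a planar embedding \cite{Kas}.

\section{All signs}\label{sec_all}

Let $A$ be nonsingular, and run the algorithm above with the actual right hand
side. Writing $G=G_T$, $I=I_T$ and $\partial=\partial T$, put
\[
D_T:=\det G_{II}>0,\qquad L_T:=-D_T\,G_{II}^{-1}G_{I\partial}.
\]
The number $D_T$ is the product of the pivots found in $T$ and its descendants.
By Cramer's rule the entries of $L_T$ are minors of $G_T$ up to sign, hence
integers bounded by $2^{K_T}$.

We call $L_Ty/D_T$ the \emph{extension} of a vector $y$ on $\partial T$. It
minimizes $\|B_Tx\|$ among the $x$ with boundary values $y$. Consequently, its
values interior to a child are the extension of the values on the boundary of
that child. Its values on $J_T$ are given by the formula in Lemma
\ref{lem_front}(b). The true solution, with the value $1$ for the extra column, is
the extension of its own boundary values.

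We cannot afford to carry exact values down to the leaves. In a small cluster,
however, we only need the signs of short linear forms at a long vector. Each of
the next two lemmas exploits this. The first is the theorem of Frank and Tardos
\cite{FT}, with fast lattice reduction.

\begin{lemma}\label{lem_ft}
Let $y\in\Z^m$ have $N$-bit entries, let $K\ge\log(2m)$ be an integer, and fix
$\varepsilon>0$. In $m^{O(1)}(N+K)^{1+\varepsilon}$ bit operations we can find
$\bar y\in\Z^m$, with entries of $O(m^2(K+m))$ bits, such that $\ell\bar y$ and
$\ell y$ have the same sign for every integer row $\ell$ with entries bounded by
$2^K$.
\end{lemma}

\begin{lemma}\label{lem_scan}
Let $L$ be an $s\times m$ integer matrix with entries bounded by $2^K$, where
$s\ge m$ and $K\ge\log(2m)$ is an integer. If $y\in\Z^m$ has $N$-bit entries then
the signs of the entries of $Ly$ can be computed in
$\tO(m^{\omega-1}N+sm^\omega K)$ bit operations.
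\end{lemma}

To prove Theorem \ref{thm_signs}(a), we give each cluster an integer boundary
vector $y$ whose extension has the signs of the true solution. The root receives
$y=(1)$. A cluster shortens $y$ by Lemma \ref{lem_ft} with $K=K_T$, which
preserves the signs of $L_Ty$. It then multiplies the result by $D_T$, so that the
extension is integer. It computes the values on $J_T$ by Lemma
\ref{lem_front}(b), reports their signs, and hands the boundary values to its
children. These values have $m_T^{O(1)}K_T$ bits. Computing them, and shortening
them in the children, costs $(\tau\log n)^{O(1)}K_T^{1+\varepsilon}$. Summing over
$T$ and renaming $\varepsilon$ proves (a).

For (b) we use the dissection in Lemma \ref{lem_dissect}(b). The upward pass costs
$\tO(n^{(\omega+1)/2}b)$, which is within the bound. We multiply the true solution
by $(\det A)^2$, which gives integers of $\tO(nb)$ bits. We compute these integers
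by Lemma \ref{lem_front}(b), from the root down to the depth at which the clusters
have $\Theta(s)$ rows. A cluster costs $\tO(|T|^{(\omega-1)/2}nb)$, and the sum is
$\tO(n^2s^{(\omega-3)/2}b)$.

For each of the $O(n/s)$ clusters $T$ at this depth we write down $L_T$. A column
of $L_T$ is the extension of $D_T$ times a unit vector. Lemma \ref{lem_front}(b),
applied throughout the subtree with $K=\tO(sb)$, computes it in $\tO(s^2b)$ bit
operations, so $L_T$ costs $\tO(s^{5/2}b)$. Finally we apply Lemma \ref{lem_scan}
to $L_T$, padded with zero rows if needed, with $m=O(\sqrt s)$, $K=\tO(sb)$ and
$N=\tO(nb)$. The total is
\[
\tO\big(n^2s^{(\omega-3)/2}b+ns^{1+\omega/2}b\big),
\]
and $s=n^{2/5}$ proves (b).

\section{Proofs}\label{sec_proofs}

Integer products, divisions, square roots and extended gcds take quasi-linear
time, as do product and remainder trees \cite{GG}. We also use two further
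published results.
\begin{itemize}
\item The Smith form of a matrix of order $k$ over $\Z/N$, with invertible
transforming matrices, can be computed deterministically in
$\tO(k^\omega\log N)$ bit operations \cite[Chapter 7]{St00}.
\item Given a basis with $\beta$-bit entries of a lattice of rank $d$ in $\Z^d$, a
nonzero vector of length at most $2^{O(d)}\det^{1/d}$ can be found
deterministically in $d^{O(1)}\beta^{1+\varepsilon}$ bit operations \cite{NSV}.
\end{itemize}
We state three auxiliary lemmas, with the conventions of Section \ref{sec_short}.
Their proofs come last and use none of the earlier lemmas.

\begin{lemma}\label{lem_mm}
Let $X$ be $m_1\times k$ and $Y$ be $k\times m_2$, with integer entries of
$\ell_1$ and $\ell_2$ bits. Here $m_1,m_2\le m$, and $k$ is arbitrary. If
$m_1k\ell_1$, $km_2\ell_2$ and $m_1m_2(\ell_1+\ell_2)$ are $\tO(mK)$ then $XY$ can
be computed fast.
\end{lemma}

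\begin{lemma}\label{lem_frac}
Let $V$ be $m_1\times j$ and $U$ be $j\times k$, with integer entries in $[0,N)$.
If $j\log N$ and $(j+k)\lambda$ are $\tO(K)$ then $VU/N$ can be computed fast
modulo 1, within $2^{-\lambda}$.
\end{lemma}

\begin{lemma}\label{lem_ring}
Let $U$ be $k\times m$ over $\Z/N$, with $k\log N\le K$. We can solve fast any
solvable system $UX=C$ with at most $k$ right hand sides. We can also compute fast
an invertible $E$ and its inverse, such that the group generated by the rows of
$EU$ is the direct sum of the cyclic groups they generate.
\end{lemma}

\pf{lem_height}
Unimodular row and column operations preserve the group up to isomorphism, and
they preserve $\den M$ by the Cauchy--Binet formula. They make $M$ diagonal. Then
both the order of the group and $\den M$ equal the product of the denominators of
the diagonal entries. The group of $M+M'$ lies in the sum of the groups of $M$ and
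$M'$, which proves the claim on sums. The claim on products follows from
Cauchy--Binet.

The number $2^{h(M)}$ is the largest absolute entry of the primitive integer vector
proportional to the vector of all minors of $M$. The minors of a submatrix, of a
Schur complement or of the inverse are, up to signs and one common factor, some of
the minors of $M$. Hence the height does not increase. \done

\pf{lem_reduce}
The \emph{row group} of a list is the group generated by the $u_i/d_i$ modulo 1.
The list is \emph{free} if this group has order $\prod d_i$. By duality of finite
abelian groups, this means that $x\mapsto(u_ix\bmod d_i)_i$ maps the integer
columns onto $\bigoplus\Z/d_i$. We discard triples of modulus 1.

If $xd+x'd'=1$ then $(v,u,dd')$ splits into $(x'v,u,d)$ and $(xv,u,d')$.
Conversely, triples $(v,u,d)$ and $(v',u',d')$ with coprime moduli merge into
$(d'v+dv',u'',dd')$, where $u''\equiv u\bmod d$ and $u''\equiv u'\bmod d'$. Both
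operations preserve the sum modulo 1, the weight and the row group.

For any $d$ and $d'$, the primes with a larger exponent in $d'$ than in $d$ are
those dividing $g=d'/\gcd(d,d')$. The part of an integer $a$ made of these primes
is $\gcd(a,g^{\lceil\log a\rceil}\bmod a)$. By splitting and merging we can thus
replace two triples by two whose moduli are the lcm and the gcd. Use this as the
comparator in a sorting network of depth $O(\log^2m)$ \cite{Batcher}. The network
sorts the exponents of all primes at once, so we can sort a list in $\tO(mK)$ bit
operations.

We claim that a list can be replaced fast by a sorted free list with the same sum
and row group. Sort it, and take its triples in batches $2^a\le i<2^{a+1}$.
Suppose that the earlier batches have been replaced by a sorted free list. Its
length is the least number of generators of its row group, hence less than $2^a$,
and its weight is at most $K$. Let $N=d_{2^a}$, so that $\log N\le K/2^a$.

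From each triple of the free list, split off the primes whose exponent in $N$
exceeds their exponent in its modulus. After rescaling their rows, these parts and
the new batch form one product $V^*U^*/N$, where $U^*$ has fewer than $2^{a+1}$
rows. What remains is a free list $(v_i,u_i,s_i)$ in which $n_i:=\gcd(s_i,N)$ is
coprime to $N/n_i$. By freeness there are integer columns $x_l$ with
$u_ix_l\equiv\delta_{il}\pmod{n_i}$. Multiplied by $N/n_i$, these congruences form
a system over $\Z/N$, which Lemma \ref{lem_ring} solves. Let $e_i\equiv1\bmod n_i$
and $e_i\equiv0\bmod N/n_i$, and put
\[
U^{**}:=U^*-\sum_ie_i(U^*x_i)u_i \bmod N .
\]
Then $U^{**}x_l\equiv0\pmod{n_l}$. Modulo 1, the difference $V^*(U^*-U^{**})/N$ is
$\sum_iw_iu_i/n_i$ for integer columns $w_i$. We absorb it by adding
$(s_i/n_i)w_i$ to $v_i$. The rows of $(U^*-U^{**})/N$ lie in the group $\Gamma$
generated by the $u_i/s_i$, so the total row group is unchanged.

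The rows of $U^{**}/N$ generate a group which meets $\Gamma$ trivially. Indeed, an
element $y$ of the intersection is killed by $N$, so $y=\sum c_iu_i/n_i$ and
$yx_l\equiv c_l/n_l\pmod1$. But the denominator of $yx_l$ divides $N/n_l$. Hence
$n_l$ divides $c_l$ for all $l$, and $y=0$.

Take $E$ from Lemma \ref{lem_ring} for $U^{**}$. Writing each row of $EU^{**}/N$ in
lowest terms turns $(V^*E^{-1})(EU^{**})/N$ into a free list. We append it to the
$(v_i,u_i,s_i)$ and sort. All matrix products here are taken modulo $N$, and each
matrix has a dimension below $2^{a+1}$, so Lemma \ref{lem_mm} applies. There are
$O(\log 2m)$ batches, and the claim follows.

For a free list, the surjectivity above shows that the columns of $M$ generate the
same group as the $v_i/d_i$. Apply the claim again, to the transposed list. The new
moduli are the invariant factors of that group, so the list is minimal by Lemma
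\ref{lem_height}. \done

\pf{lem_prod}
Put the triples $2^a\le i<2^{a+1}$ of the list for $M$ over the denominator
$d_{2^a}$. This writes
\[
M=P+\sum R,
\]
where $P$ is an integer matrix and the sum has $O(\log2k)$ \emph{blocks} $R=VU/N$.
Each block has an inner dimension $w\le k$ with $w\log N\le K$. The matrix $P$ is
too long to write, and we never compute it. Likewise $M'=P'+\sum R'$, with blocks
$R'=V'U'/N'$ of inner dimension $w'$.

(a) Lemma \ref{lem_frac} approximates each block modulo 1. The approximation in the
short form determines the missing integers.

(b) By scaling $Y$, tripling $K$, and separating positive and negative parts, we
may assume that $Y\ge0$ and that an error of $1/4$ is allowed. Let
$X=2^{\lceil K/k\rceil}\ge2m$ and $r=\lceil k/j\rceil+4$. For $0\le i\le r$ put
$Y_i=\lfloor Y/X^i\rfloor$ and
\[
Z_i:=MY/X^i=MY_i+M(Y/X^i-Y_i).
\]
Together the $Z_i$ have $O(k)$ columns, and the entries of $Z_r$ are bounded by
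$1/8$. We compute all $Z_i$ modulo 1, within $1/(8X)$, as follows.

The second summands require part (a) and one product with entries of $O(K/k)$ bits.
For the first summands, take a block $VU/N$. Multiply $U$ by all the digit matrices
$Y_i-XY_{i+1}$ at once, by Lemma \ref{lem_mm}. Horner's rule then gives all
$UY_i\bmod N$ in $O(wk)$ operations on numbers of $O(K/w)$ bits. One application of
Lemma \ref{lem_frac}, with $\lambda=O(K/k)$, gives all $V(UY_i)/N$ modulo 1.

We now know matrices $\tilde Z_i$, with entries in $[-\frac12,\frac12]$, such that
$Z_i$ is within $1/(8X)$ of $Q_i+\tilde Z_i$ for some integer matrix $Q_i$. We have
$Q_r=0$. Since $Z_i=XZ_{i+1}$, the matrix $Q_i-XQ_{i+1}$ is the integer matrix
nearest to $X\tilde Z_{i+1}-\tilde Z_i$. This gives
$Q_0=\sum_{i<r}X^i(Q_i-XQ_{i+1})$, and we return $Q_0+\tilde Z_0$.

(c) Modulo 1,
\[
MM'\equiv\sum RR'+\sum PR'+\sum RP'.
\]
If $w\le w'$ we write $RR'=V\,\big((UV')U'\big)/(NN')$. Both products satisfy the
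hypotheses of Lemma \ref{lem_mm}, and we get $w$ triples of total weight at most
$2K$. The case $w>w'$ is symmetric.

Next, $PR'=(PV')U'/N'$ gives $w'$ triples of total weight at most $K$ once we know
$PV'$ modulo $N'$. For this it suffices to find
\[
\frac{PV'}{N'}=\frac{MV'}{N'}-\sum\frac{V(UV')}{NN'}
\]
modulo 1, within $1/(4N')$. Part (b) handles the first term. A term with $w\le w'$
is handled by Lemma \ref{lem_frac}, with modulus $NN'$ and $\lambda=O(K/w')$. If
$w>w'$ then $V(UV')$ has $w'$ columns with entries of $O(K/w')$ bits, and Lemma
\ref{lem_mm} computes it exactly. The terms $RP'$ are treated by transposition.

We obtain a list with $\tO(m)$ triples and weight $\tO(K)$, and Lemma
\ref{lem_reduce} makes it minimal. If $\min(m_1,m_2)\le2k$ then Lemma \ref{lem_mm}
also multiplies approximations of $M$ and $M'$ with $O(K/k)$ bits. This completes
the short form. \done

\pf{lem_inv}
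For order one we recover the rational number and invert it. Otherwise we halve the
indices, put $Z=H_{21}H_{11}^{-1}$ and $S=H_{22}-ZH_{12}$, and use
\[
H^{-1}=\begin{pmatrix}H_{11}^{-1}+Z^{\mathsf T}S^{-1}Z&-Z^{\mathsf T}S^{-1}\\
-S^{-1}Z&S^{-1}\end{pmatrix}.
\]
The matrices $H_{11}$ and $S$ have height at most $K$, and their eigenvalues lie
between the extreme eigenvalues of $H$. So they are inverted recursively with the
same $K$. Every intermediate matrix has $\den$ at most $2^{O(K)}$ and norm
$2^{O(K/m)}$, and Lemma \ref{lem_prod} applies. The $O(m/k)$ calls of order about
$k$ cost $\tO(mk^{\omega-2}K)$ in all, which is fast. \done

\pf{lem_select}
Let $p=\lceil\log(2m)\rceil$ and $\delta=2^{-40p}$. For a set $J$ of indices and
$\lambda>0$ put
\[
\Phi(J,\lambda):=\tr\ \lambda(H_{JJ}+\lambda I)^{-1}.
\]
We maintain $\Phi(J,\lambda)\le\rho$, beginning with all indices and
$\rho=m/(16p)$. The eigenvalues $\mu_i$ of $H$ are at most $2^{K/m}$ and their
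product is at least $2^{-K}$. Thus $\sum\log(2^{K/m}/\mu_i)\le2K$, and at most
$\rho/2$ of them are below $2^{-4K/\rho}$. So we can begin with the largest power
of two $\lambda\le2^{-4K/\rho}\rho/(2m)$, for which $\log(1/\lambda)=O(pK/m)$.

We describe a round which discards at most $m/(2p)$ indices and replaces
$(\lambda,\rho)$ by $(\delta\lambda,\rho/2)$. After $p$ rounds at least $m/2$
indices remain and $\Phi<1/2$. Then all eigenvalues of $H_{JJ}$ exceed the final
$\lambda$, and $\log(1/\lambda)=O(pK/m+p^2)=O(pK/m)$, as required.

Put $\theta=2p\rho/m\le1/8$ and
\[
C:=I-(1-\delta)\lambda(H_{JJ}+\lambda I)^{-1}.
\]
In the positive semidefinite order,
\begin{equation}\label{eq_C}
\delta I\preceq C\preceq I,\qquad
\lambda C\preceq H_{JJ}+\delta\lambda I,
\end{equation}
and $\tr(I-C)\le\rho$. We scan the indices in order, accepting or rejecting each.
Let $\pi_i$ be the diagonal entry $i$ of the matrix left when the indices accepted
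before $i$ are eliminated from $C$. We compute $\pi_i$ within $\theta/2$, and accept
$i$ if the result is at least $1-3\theta/2$. Thus accepted indices have
$\pi_i\ge1-2\theta$, and rejected ones have $\pi_i<1-\theta$. Let $P$ be the
accepted set.

The diagonal entries of $C/P$ are at most the corresponding $\pi_i$. The inverse of
$C/P$ is a principal submatrix of $C^{-1}$. By interlacing, the $i$th smallest
eigenvalue of $C/P$ is at least the $i$th smallest eigenvalue of $C$. Therefore
\[
\theta\,|J\setminus P|\le\tr(I-C/P)\le\tr(I-C)\le\rho,
\]
and at most $m/(2p)$ indices are rejected.

Moreover, $\det C_{PP}\ge(1-2\theta)^m\ge2^{-4\theta m}=2^{-8p\rho}$. The
eigenvalues of $C_{PP}$ lie in $[\delta,1]$, so at most $\rho/4$ of them are below
$2^{-32p}$. Equation \eqref{eq_C} gives
\[
\Phi(P,\delta\lambda)\le\delta\tr C_{PP}^{-1}\le\rho/4+m2^{-8p}\le\rho/2,
\]
because $\rho\ge m2^{-p}/(16p)$ in all rounds.

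It remains to perform the scan fast. Let $\eta=\theta/(8p)$. Lemmas \ref{lem_inv}
and \ref{lem_prod}(a), applied to $H_{JJ}+\lambda I$ with $O(pK)$ in place of $K$,
give a symmetric dyadic matrix between $(1-\eta)C$ and $(1+\eta)C$. We scan its
first half recursively. We then eliminate the accepted indices, round the block
left on the second half within the same factors $1\pm\eta$, and scan that block
recursively.

Elimination is monotone and homogeneous for the order $\preceq$. Hence the number
reached at index $i$ lies between $(1-\eta)^p\pi_i$ and $(1+\eta)^p\pi_i$, and so
within $\theta/2$ of $\pi_i$. All matrices in this recursion have eigenvalues in
$[\delta/2,2]$, so entries of $O(p)$ bits suffice. By Lemmas \ref{lem_inv} and
\ref{lem_prod}, a step of order $k$ costs $\tO(k^\omega p)$, and the scan costs
$\tO(m^\omega)$. \done

\pf{lem_front}
Assume first that $H=F_{JJ}$ is positive definite, of order $k$, and let
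$C=F_{\bar JJ}$. Lemma \ref{lem_select} splits $J$ into $P$ and $Q$, with
$|P|\ge k/2$ and $\log\|H_{PP}^{-1}\|\le\tO(K/k)$. Let $C_P$ and $C_Q$ be the
corresponding columns of $C$. Lemmas \ref{lem_inv} and \ref{lem_prod} give short
forms of
\[
Z=H_{QP}H_{PP}^{-1},\quad W=C_PH_{PP}^{-1},\quad
H'=H_{QQ}-ZH_{PQ},\quad C'=C_Q-WH_{PQ},
\]
since each product has inner dimension $|P|$ and an outer dimension at most $|P|$.

The last block of $F/P$ is $F_{\bar J\bar J}-WC_P^{\mathsf T}$. Here both outer
dimensions may be large, and Lemma \ref{lem_prod} gives only a list. However,
$0\preceq WC_P^{\mathsf T}\preceq F_{\bar J\bar J}$. With $g=\lceil K/m\rceil+2$,
the entries of $(2^{-g}W)C_P^{\mathsf T}$ are bounded by $1/4$, so its minimal list
and the zero matrix make a short form. Multiplying by $2^gI$ gives a short form of
$WC_P^{\mathsf T}$. We thus obtain $F/P$, whose height and norm obey the same
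bounds as those of $F$. We continue with $Q$ in place of $J$, and reach $F/J$ after
$O(\log2m)$ stages.

For (b) we go through the stages backwards, using
\[
z_P=-Z^{\mathsf T}z_Q-W^{\mathsf T}y .
\]
Cut these two matrices into $O(m/|P|)$ blocks with at most $|P|$ columns. Apply
Lemma \ref{lem_prod}(b) to each block, with $j=1$ and $|P|$ in place of $m$. The
cost is $\tO(m|P|^{\omega-2}K)$. We add the results and round to the nearest
integers.

To find the pivots of a positive semidefinite matrix, we find those of its first
half recursively. The indices with nonzero pivots select a positive definite block.
We eliminate it as above, delete the other indices of the first half, and recur on
the second half. The cost adds up as in Lemma \ref{lem_inv}. Applied to $F_{JJ}$,
this gives its pivots. Eliminating from $F$ the indices with nonzero pivots, and
deleting the rest of $J$, gives $F/J$. \done

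\pf{lem_dissect}
(a) Root the tree. By copying bags and subdividing, make it binary with $O(n)$
nodes, each of which is the highest node of at most one vertex. Partition it into
$O(n/\tau)$ connected pieces with $O(\tau)$ nodes each. The union of the bags of a
piece consists of its top bag and of vertices whose highest node is in the piece,
so it has size $O(\tau)$. Contract the pieces and make the tree binary again. We
now have $O(n/\tau)$ bags $X_t$ of size $O(\tau)$.

Assign each nonzero $a_{ij}$ to a node whose bag contains $i$ and $j$. For each $t$
and each $i\in X_t$ write the equation
\[
\sum_{j:\ a_{ij}\text{ assigned to }t}a_{ij}x_j
+\sum_{t'\text{ child of }t,\ i\in X_{t'}}y_{it'}-y_{it}=0,
\]
where $y_{it}$ is the constant $c_i$ at the highest node of $i$, and is a new
unknown elsewhere. There are $n'=\sum|X_t|=O(n)$ equations. Adding all equations
for $i$ to the highest one gives equation $i$ of $Ax=c$. The matrix becomes block
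triangular. Its diagonal blocks are $A$ and a triangular matrix with diagonal
entries $-1$. This proves the algebraic claims.

Dissect by repeatedly cutting an edge of the tree which leaves a constant fraction
of the nodes on each side. The depth is $O(\log n)$, so $O(\log n)$ edges join a
cluster to the rest of the tree. A boundary unknown is either an $x_j$ with $j$ in
both bags of such an edge, or a $y_{it}$ with $t$ the lower end of such an edge.
There are $\tO(\tau)$ of them.

(b) We use the balancing argument of Bhatt and Leighton \cite{BL}. Identify rows
with vertices, and mark the $\beta(T)$ vertices of $T$ which have a neighbor
outside $T$. As the degree is bounded, $|\partial T|=O(\beta(T)+1)$. Recursive use
of planar separators orders $T$ so that $O(\sqrt{|T|})$ edges join any initial
segment to the rest of $T$. Slide a cyclic interval of length
$\lfloor|T|/2\rfloor$ along this order. Its number of marks changes by at most one
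at each step and has mean $\beta(T)/2+O(1)$, so some position has $\beta(T)/2+O(1)$
marks. Take this interval and its complement as the children. Each child $T'$ has
$\beta(T')\le\beta(T)/2+O(\sqrt{|T|})$. Summing a geometric series gives
$\beta(T)=O(\sqrt{|T|})$ for all clusters. \done

\pf{lem_ft}
Let $Q=m2^{K+1}$, and suppose that $\mu=\max|y_i|>0$. The vectors
$(qy/\mu-v,\ \delta q)$, with $q\in\Z$ and $v\in\Z^m$, form a lattice of
determinant $\delta$. For a suitable $\delta=2^{-O(m(K+m))}$, lattice reduction
finds a nonzero vector shorter than $1/Q$, and we may assume that $0<q<1/\delta$.
The integer vector $y'=qy-\mu v$ has entries smaller than $\mu/Q$ in absolute
value. It vanishes wherever $y_i\in\{0,\pm\mu\}$, so its support is smaller than
that of $y$.

Since $q\,\ell y=\mu\,\ell v+\ell y'$ and $|\ell y'|<\mu$, the sign of $\ell y$ is
that of $\ell v$ if $\ell v\ne0$, and that of $\ell y'$ otherwise. Repeating until
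the vector vanishes gives $v_1,\dots,v_r$, with $r\le m$. Take
$\bar y=\sum X^{r-i}v_i$, where $X$ is $2Q$ times the largest absolute entry of the
$v_i$. \done

\pf{lem_scan}
Let $R=4mK$. By Cramer's rule, if a row of $L$ is a combination of independent rows
of $L$, then the absolute values of the coefficients add up to at most $2^R$.

Suppose we know that $|\ell y|<2^e$ for a row $\ell$, and let
$y'=\lfloor y/2^{e-6R}\rfloor$. Then $2^{e-6R}\ell y'$ is within $\eta:=2^{e-5R}$ of
$\ell y$, and $|\ell y'|<2^{6R+1}$. So $\ell y'$ is determined by $y'$ modulo
$2^{6R+2}$, that is, by a window of $O(R)$ bits of each entry of $y$. By Lemma
\ref{lem_mm}, we can approximate $m$ such values within $\eta$ in $\tO(m^\omega K)$
bit operations.

We maintain the set $U$ of undecided rows, a basis $E\subseteq U$ of their span,
and an integer $e$ with $|\ell y|<2^e$ on $U$. Initially $e=N+R$. In each step we
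approximate the values on $E$.
\begin{itemize}
\item[(i)] If all approximations are bounded by $2^{e-3R}$ then
$|\ell y|<2^{e-2R+1}$ on $U$, and we decrease $e$ by $R$.
\item[(ii)] Otherwise some $\ell_0\in E$ has $|\ell_0y|>2^{e-3R-1}$. We approximate
the values on all of $U$. Approximations exceeding $\eta$ in absolute value have
the right sign, and we remove their rows from $U$. Every row $\ell$ of $L$ in the
span of the remaining ones has $|\ell y|\le2^{R+1}\eta<|\ell_0y|$. Thus the rank of
$U$ has dropped, and we recompute $E$.
\end{itemize}
We stop when $U$ is empty or $e\le0$. In the latter case the remaining values are
zero.

There are $O(N/R+1)$ steps of the first kind, each costing $\tO(m^\omega K)$, and at
most $m$ of the second kind. To compute a basis we add $m$ rows at a time to the
current one, and keep those with nonzero pivots in their Gram matrix, using Lemma
\ref{lem_front}(a). So a step of the second kind costs $\tO((s/m)m^\omega K)$, and
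the bound follows. \done

\pf{lem_mm}
By symmetry assume that $\ell_1\ge\ell_2$. Cut the entries of $X$ into digits of
$\ell_2$ bits and stack the digit matrices, obtaining $m_1'\le2m_1\ell_1/\ell_2$
rows. The product of any two of $m_1',k,m_2$ is $\tO(mK/\ell_2)$, and the least of
the three is some $\mu\le m$. Multiplying by square blocks of order $\mu$ costs
\[
\tO\big(\mu^{\omega-2}\,(m_1'km_2/\mu)\,\ell_2\big)=\tO(m^{\omega-1}K).
\]
Shifts and additions recover $XY$. \done

\pf{lem_frac}
We may take $\lambda$ to be a positive integer. Write
$U=\sum_{i<r}2^{\lambda i}U_i$ with digits of $\lambda$ bits, where
$r=\lceil(\log N)/\lambda\rceil$. With braces for fractional parts,
\[
VU/N\equiv\sum_{i<r}\{2^{\lambda i}V/N\}\,U_i\pmod1 .
\]
It suffices to keep $2\lambda+\lceil\log(jr)\rceil$ bits of each fractional part,
and these are windows in the binary expansion of $V/N$. The sum is a single matrix
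product with inner dimension $jr$, and $jr\lambda\le j\log N+j\lambda=\tO(K)$.
Lemma \ref{lem_mm} applies. \done

\pf{lem_ring}
Cut $U$ into square blocks, padding with zero columns. Place two blocks side by
side, add $k$ zero rows, and compute the Smith form. A subgroup of $(\Z/N)^k$ needs
at most $k$ generators, so only the first $k$ diagonal entries can be nonzero. Thus
the first $k$ columns of the right transform turn the two blocks into one with the
same column span.

Combine all blocks in this way along a binary tree, compute the Smith form of the
last one, and multiply the transforms down the tree. In
$\tO(mk^{\omega-1}\log N)$ bit operations we get an invertible $E$ and an
$m\times k$ matrix $F$, such that $\Sigma=EUF$ is diagonal and has the same column
span as $EU$. A Smith form of $E$ gives $E^{-1}$. To solve $UX=C$, solve
$\Sigma Y=EC$ and take $X=FY$. Since $EU$ and $\Sigma$ have the same column span,
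their rows satisfy the same linear relations. This proves the claim on direct sums.
\done

\begin{thebibliography}{99}

\bibitem{Batcher} Batcher, K.E., Sorting networks and their applications. AFIPS
Spring Joint Computer Conference, 307--314 (1968).

\bibitem{BL} Bhatt, S.N., Leighton, F.T., A framework for solving VLSI graph layout
problems. J. Comput. System Sci. 28, 300--343 (1984).

\bibitem{BLS19} Birmpilis, S., Labahn, G., Storjohann, A., Deterministic reduction
of integer nonsingular linear system solving to matrix multiplication. ISSAC (2019).

\bibitem{BLS22} Birmpilis, S., Labahn, G., Storjohann, A., A cubic algorithm for
computing the Hermite normal form of a nonsingular integer matrix.
arXiv:2209.10685 (2022).

\bibitem{Clarkson} Clarkson, K.L., Safe and effective determinant evaluation. FOCS,
387--395 (1992).

\bibitem{Demmel} Demmel, J., The complexity of accurate floating point computation.
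Proc. ICM (2002), arXiv:math/0305004.

\bibitem{Fomin} Fomin, F.V., Lokshtanov, D., Pilipczuk, M., Saurabh, S., Wrochna,
M., Fully polynomial-time parameterized computations for graphs and matrices of low
treewidth. ACM Trans. Algorithms 14(3) (2018).

\bibitem{FT} Frank, A., Tardos, \'E., An application of simultaneous Diophantine
approximation in combinatorial optimization. Combinatorica 7, 49--65 (1987).

\bibitem{GG} von zur Gathen, J., Gerhard, J., Modern Computer Algebra, 3rd ed.
Cambridge University Press (2013).

\bibitem{IMH} Ibarra, O.H., Moran, S., Hui, R., A generalization of the fast LUP
matrix decomposition algorithm and applications. J. Algorithms 3, 45--56 (1982).

\bibitem{Kas} Kasteleyn, P.W., Graph theory and crystal physics. In: Graph Theory
and Theoretical Physics, Academic Press, 43--110 (1967).

\bibitem{LRT} Lipton, R.J., Rose, D.J., Tarjan, R.E., Generalized nested dissection.
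SIAM J. Numer. Anal. 16, 346--358 (1979).

\bibitem{LT} Lipton, R.J., Tarjan, R.E., A separator theorem for planar graphs. SIAM
J. Appl. Math. 36, 177--189 (1979).

\bibitem{Mas} Mascarenhas, W.F., Computing the exact sign of sums of products with
floating point arithmetic. arXiv:2109.07838 (2021).

\bibitem{NSV} Novocin, A., Stehl\'e, D., Villard, G., An LLL-reduction algorithm with
quasi-linear time complexity. STOC, 403--412 (2011).

\bibitem{Reuter} Reuter, J., Computing the determinant via the generalized Euclidean
algorithm. arXiv:2608.21932 (2026).

\bibitem{Shewchuk} Shewchuk, J.R., Adaptive precision floating-point arithmetic and
fast robust geometric predicates. Discrete Comput. Geom. 18, 305--363 (1997).

\bibitem{Solomonik} Solomonik, E., Fast LDL factorization for dense and sparse
symmetric matrices over an arbitrary field. arXiv preprint (2025).

\bibitem{St00} Storjohann, A., Algorithms for matrix canonical forms. Ph.D. thesis,
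ETH Z\"urich (2000).

\bibitem{St05} Storjohann, A., The shifted number system for fast linear algebra on
integer matrices. J. Complexity 21, 609--650 (2005).

\bibitem{St15} Storjohann, A., On the complexity of inverting integer and polynomial
matrices. Comput. Complexity 24, 777--821 (2015).

\bibitem{Strassen} Strassen, V., Gaussian elimination is not optimal. Numer. Math.
13, 354--356 (1969).

\bibitem{VXXZ} Vassilevska Williams, V., Xu, Y., Xu, Z., Zhou, R., New bounds for
matrix multiplication: from alpha to omega. SODA (2024).

\bibitem{Yuster} Yuster, R., Matrix sparsification for rank and determinant
computations via nested dissection. FOCS (2008).

\end{thebibliography}
\end{document}
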